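# Multiresolution Discretization of Lipschitz Hybrid Bayesian Networks: the Accuracy Exponent Does Not Depend on the Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual discretization of a hybrid Bayesian network with $n$ variables guarantees accuracy $\epsilon$ with about $n/\epsilon$ intervals per variable. Inference raises this number to the power $w+1$, where $w$ is the treewidth. We show that this exponent can be avoided. Suppose that discrete variables have at most $k$ states, that continuous variables lie in $[0,1]$, and that each family contains at most $r$ continuous variables. Suppose also that the logarithms of the conditional densities are Lipschitz, with constants summing to at most $\Lambda\ge1$ at each variable. For fixed $r$ and $\delta>0$, a deterministic algorithm using
$$O\big(nw\,\max\{k,c\Lambda\}^{w+1}(n/\epsilon)^{r+\delta}\big),\qquad c=c(r,\delta),$$
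arithmetic operations and density evaluations builds a tree-shaped conditional truncated densities Bayesian network (ctdBN) with hidden discrete variables. This model matches the joint density within a factor $(1-\epsilon)^{\pm1}$ at every point, and hence matches every posterior. Lipschitz conditional densities that may vanish are approximated in total variation at the same cost. With $s$ bounded derivatives of the logarithms, and a base that also depends on the degree of the network, a variant has exponent $r/s+\delta$. This is optimal up to $\delta$ for deterministic algorithms that evaluate the densities. In contrast, ctdBNs without hidden variables, and all selective circuits, need size $\Omega(\epsilon^{-(w+1)/3})$ on some smooth networks.

**Keywords:** Bayesian network, continuous random variable, discretization, treewidth, inference

## 1. Introduction

Inference in a discrete Bayesian network (BN) with $n$ variables, $k$ states per variable and treewidth $w$ takes about $nk^{w+1}$ operations. Much work has tried to carry this guarantee over to networks with continuous variables. Conditional Gaussian models [2] restrict the form of the dependences. Mixtures of truncated exponentials [3], polynomials [4] or basis functions [5] are more flexible, but their potentials grow during inference.

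Cortijo and Gonzales [1] introduced ctdBNs in order to combine expressive power with tractability. They proved that ctdBNs approximate every Lipschitz mixed distribution, and that inference in a ctdBN costs essentially as much as in its discrete part. These results do not say what an *accurate* ctdBN costs, since the approximation proof uses fine intervals and a complete graph. Even when the graph of the target is kept, the direct analysis uses about $n/\epsilon$ intervals and gives a cost of order $n(n/\epsilon)^{w+1}$. At treewidth 20, one more decimal digit multiplies this bound by $10^{21}$.

In this paper, we show that the cost of the graph and the cost of accuracy can be separated. For bounded continuous variables and log-Lipschitz conditional densities, the cost is
$$O\big(nw\,\kappa^{w+1}\,(n/\epsilon)^{r+\delta}\big).$$
Here $\kappa$ depends on the local Lipschitz constants but not otherwise on $n$ or $\epsilon$, and $r$ is the largest number of continuous variables in one family. When each node has at most two parents, one more digit multiplies the bound by about $10^3$, whatever the treewidth. When $r$, $k$ and the local constants are bounded, networks of treewidth $O(\log n)$ have a deterministic polynomial-time approximation scheme, valid for all evidence at once.

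The key idea is to make the resolution a hidden random variable. We write each conditional density as a sum of non-negative layers of increasing resolution and geometrically decreasing weight. Each variable needs a fine interval occasionally, but the variables of a clique very rarely need fine intervals together. We can therefore bound the *total* resolution in each clique. The variables of the clique then share the cost of accuracy instead of each paying it.

We also prove that partitioning alone cannot do this. On suitable networks, a selective circuit needs an accuracy exponent linear in the treewidth, however its cells and its univariate densities are chosen.

The paper is organized as follows. Section 2 fixes the notation and reviews related works. Section 3 presents the model, its approximation guarantees and its use for inference. Section 4 compares it with ctdBNs and with arbitrary algorithms through lower bounds. Section 5 concludes. All proofs are in the appendix.

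## 2. Related Works

We consider a function $f=\prod_a f_a$ with at most $n$ variables and at most $n$ non-negative factors. In a BN, the factors are the conditional densities. Every variable occurs in the scope of some factor. Discrete variables have at most $k$ states and, unless stated otherwise, continuous variables range over $[0,1]$. Integration over a discrete variable means summation.

Each scope contains at most $r\ge1$ continuous variables, and each continuous variable occurs in at most $\Delta$ scopes. A junction tree whose cliques have at most $w+1$ variables is given, with $w\ge1$. Running times count operations on real numbers and evaluations of factors. Throughout, $0<\epsilon\le1/2$.

In a ctdBN [1], the domain of each continuous variable is partitioned into intervals. A discrete BN governs the discrete variables and the interval indices. Each continuous variable is then drawn from a univariate density on its interval. We call *hidden* any discrete variable of the ctdBN that is neither a variable of the target nor the interval index of one.

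We measure the cost of a model through the following standard notion [19, 20].

**Definition 1 (Circuit).** *A circuit is a rooted directed acyclic graph of gates. Each gate has a set of variables, called its scope, and is of one of three types:*

- *a leaf is a non-negative measurable function of one variable, or a non-negative constant with empty scope;*
- *a product gate multiplies two children with disjoint scopes, and its scope is their union;*
- *a sum gate is a positive linear combination of children that all have its scope.*

*The scope of the root is the set of all variables. The size is the number of gates plus the number of arcs. The circuit is* selective *if, at every point, at most one child of each sum gate is non-zero.*

Variable elimination in a ctdBN without hidden variables traces a selective circuit, because the terms of each sum correspond to different states or to disjoint intervals. This remains true if zero entries are skipped, or if the truncated densities also depend on other discrete nodes, as proposed in the conclusion of [1].

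Dynamic discretization [6, 7] adapts the intervals to the evidence. Binary encodings give compact representations of certain univariate densities [8]. Orthogonal series [9] and tensor trains [10] exploit smoothness or low rank. Gamarnik and Smedira [11] give a deterministic quasi-polynomial scheme without any treewidth assumption, for factors close to constants. For polynomial optimization, Bienstock and Muñoz [12] obtain formulations whose size grows like $\epsilon^{-(w+1)}$, and [13] studies the limits of this approach. We know of no earlier deterministic bound of the form $C^w\mathrm{poly}(n/\epsilon)$ for inference with general Lipschitz factors.

Our construction borrows two ideas. Discarding products of layers whose levels have a large sum is Smolyak's rule [14], analyzed in [15] and applied to multilinear maps in [16]. Used once on the whole product, it leads to bounds exponential in the number of factors. Representing a dependence as a mixture indexed by a hidden range or scale appears in Kalikow's decomposition [17] and in the dyadic decomposition of Li and El Gamal [18]. Here, the rule is applied separately inside each table of variable elimination, and to non-negative layers. The first choice replaces the number of factors by the treewidth. The second yields a probabilistic model with a pointwise relative error.

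Our circuit lower bound adapts the rectangle method of knowledge compilation [21, 22] to densities.

## 3. Multiresolution Discretization

Fix an integer $K\ge1$. The *bins of level* $\ell\ge0$ are the $K2^\ell$ equal intervals that partition $[0,1]$. They are half-open, except for the last one. Any two bins are either nested or disjoint. The *basic functions of degree* $d$ on a bin $I$ are the Bernstein polynomials
$$B^d_{I,i}(x)=\binom di t^i(1-t)^{d-i}\,\mathbf 1_I(x),\qquad 0\le i\le d,$$
where $t\in[0,1]$ is the relative position of $x$ in $I$. They sum to $\mathbf 1_I$. After normalization they are Beta densities on $I$, and uniform densities when $d=0$.

**Definition 2 (Table).** *A table has a scope $S$, a degree for each continuous variable of $S$, and a set of weighted rows. A row assigns a state to each discrete variable of $S$, and a basic function of the prescribed degree to each continuous one. Its* height *is the sum of the levels of its bins. Its weight is a non-negative function of previously eliminated variables. The table represents the sum, over its rows, of the weight times the basic functions times the indicators of the states.*

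**Lemma 1.** *The product of basic functions of degrees $d$ and $d'$ on nested bins is a non-negative combination of the basic functions of degree $d+d'$ on the smaller bin.*

Two tables can therefore be *multiplied*, by multiplying compatible rows and collecting equal rows. A variable $v$ is *eliminated* from a table by moving the function of $x_v$ in each row into the weight and collecting equal rows. The variable is not integrated out: it remains in the weights as a leaf.

We consider two kinds of regularity.

**Definition 3 (Regularity).** *Let constants $L_a\ge0$ and $\Lambda\ge1$ be given, with $\sum_{a\ni v}L_a\le\Lambda$ for every continuous variable $v$. The sum is over the factors whose scope contains $v$.*

- *Condition $(R_s)$, for an integer $s\ge1$: each $f_a$ is positive. For each value of its discrete arguments, the partial derivatives of $\log f_a$ of orders $0,\dots,s-1$ exist and are $L_a$-Lipschitz in each continuous coordinate.*
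- *Condition $(L)$: the factors are the conditional densities of a BN. They may vanish, and their integral over the child may be less than one. Each $f_a$ is $L_a$-Lipschitz in each continuous coordinate, and $(L_a/k)$-Lipschitz if its child is discrete. In this case we set $s=1$.*

Write $\theta_a=L_a/\Lambda$ and $D=1+(s-1)\Delta$. In the Lipschitz case $s=1$ we have $D=1$, so $\Delta$ plays no role.

**Lemma 2 (Layers).** *Assume $(R_s)$ or $(L)$. There is a constant $c_2=c_2(r,s)\ge1$ such that, with $K=\lceil c_2\Lambda\rceil$, each factor can be written $f_a=\sum_{\ell\ge0}g_{a,\ell}$ with the following properties. Layer $g_{a,\ell}$ is a table with constant weights, degrees $s-1$ and all bins of level $\ell$. Each weight is computable in $O(1)$ operations. The remainders $\rho_{a,\ell}=\sum_{j>\ell}g_{a,j}$ satisfy*
$$\rho_{a,\ell}\le\theta_a2^{-s\ell}f_a\quad\text{under }(R_s),\qquad\int\rho_{a,\ell}\,dx_{\rm child}\le\theta_a2^{-\ell}\quad\text{under }(L),\tag{1}$$
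*for all values of the remaining arguments.*

Fix $\delta>0$ and let $\beta=r/s+\delta$. Define $\gamma>0$ by $(1+\gamma)^2r/s=\beta$, and put
$$\alpha=\frac{s}{1+\gamma},\qquad c_0=\frac{2^\alpha-1}{1-2^{\alpha-s}},\qquad T_j=\frac r\alpha\log_2\frac{2n\,e^{c_0j}}{\epsilon}.\tag{2}$$
To *truncate* a table with $j$ continuous variables is to delete its rows of height greater than $T_j$. The algorithm never generates the rows that it deletes.

**Algorithm.**

1. For each factor, form the table $\sum_\ell g_{a,\ell}$ and truncate it.
2. Take the variables in an elimination order of the junction tree. For each variable $v$, multiply the tables that contain $v$ two at a time, truncating after each product. Then eliminate $v$.
3. Multiply the remaining tables, whose scopes are empty. Return the resulting weight $q$, as a circuit.

The threshold $T_j$ is of order $j+\log(n/\epsilon)$. A uniform grid would correspond to a height of order $j\log(n/\epsilon)$.

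### 3.1. Faithfulness of the approximation

In the following statements, $c$ and the constants in $O(\cdot)$ depend only on $r$, $s$ and $\delta$.

**Theorem 1.** *Under $(R_s)$, the algorithm returns a circuit $q$ such that*
$$(1-\epsilon)f(x)\le q(x)\le f(x)\quad\text{for all }x.$$
*Its running time and the size of $q$ are*
$$O\Big(nw\,\kappa^{w+1}\,(n/\epsilon)^{r/s+\delta}\Big),\qquad\kappa=\max\{k,\,c\Lambda D^3\}.\tag{3}$$

The theorem does not require the dependences to be weak. Their strength only affects $\kappa$, which plays the role of the number of states of a continuous variable.

Cortijo and Gonzales impose their Lipschitz condition on densities rather than on their logarithms, and so allow zeros. The next result treats conditional densities of this kind.

**Theorem 2.** *Under $(L)$, the algorithm returns a circuit $q\le f$ with $\int(f-q)\le\epsilon$. Its running time and the size of $q$ are bounded by (3) with $s=D=1$.*

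Unbounded domains can be handled with a larger base.

**Corollary 1.** *Consider a BN whose continuous variables range over $\mathbb R$ and whose conditional densities satisfy the Lipschitz bounds of $(L)$. Suppose that, for a given $\sigma\ge1$, each continuous variable satisfies $P(|X_v|>t)\le2e^{-t/\sigma}$ for all $t\ge0$. Then a circuit as in Theorem 2 can be built within the same bound, with $\kappa=\max\{k,c\Lambda\sigma^2w^2\}$.*

This covers conditional linear Gaussian networks with positive conditional variances, also when discrete nodes depend on continuous parents through softmax functions. The constants $\Lambda$ and $\sigma$ then depend on the parameters.

The output of the algorithm is itself a graphical model.

**Proposition 1.** *In Theorems 1 and 2, suppose that $q\ne0$. Then $q/\int q$ is the marginal of a tree-shaped BN with hidden discrete variables, in which each continuous variable has no child, one discrete parent, and a Beta density on a bin given this parent. The number of non-zero probability table entries is bounded by (3). For $s=1$, this network can be taken to be a ctdBN with uniform truncated densities.*

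### 3.2. Inference

As in [1], evidence may fix the value of a variable or weight it by a non-negative univariate function. We assume that the evidence has positive finite mass under $f$. Let $\overline I\ge1$ bound the cost of evaluating a leaf, of sampling from it, and of integrating it against the evidence. For $s=1$ and evidence made of values and intervals, $\overline I=O(1)$.

**Proposition 2.** *The mass of the evidence and all univariate posterior marginals under $q$ can be computed in time $O(\overline I\cdot\mathrm{size}(q))$. Moreover:*

1. *Under $(R_s)$, for every evidence, this mass lies between $1-\epsilon$ and $1$ times the true one. Each posterior density is within a factor $(1-\epsilon)^{\pm1}$ of the true one at every point.*
2. *Under $(R_s)$, for evidence made of observed values, an exact sample from the true posterior can be drawn in expected time $O(\overline I\cdot\mathrm{size}(q)+n)$.*
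3. *Under $(L)$, suppose that $\int f=1$ and that the values of a fixed set of variables are drawn from $f$ and observed. Then the expected total variation error of the joint posterior is at most $\epsilon$, counting the error as one when the posterior under $q$ is undefined.*

The circuit is built once, before any evidence is known.

## 4. Comparisons and Lower Bounds

The comparisons in this section are theoretical. The first shows that hidden variables are needed. The second examines the two main factors of (3).

### 4.1. Comparisons with ctdBNs and selective circuits

Let $G=(V,E)$ be a graph with weights $J_{uv}\in(0,1)$. Define a hybrid BN $\mathcal B_{G,J}$ with a uniform root $X_v\in[0,1]$ for each vertex and a binary child $Y_{uv}$ for each edge, where
$$P(Y_{uv}=1\mid x_u,x_v)=\exp(J_{uv}x_ux_v-2).$$
This network has $r=k=2$ and satisfies $(R_s)$ for every $s$, with suitable constants. If $G$ has treewidth $w\ge2$, so does the moral graph of $\mathcal B_{G,J}$.

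**Theorem 3.** *For every graph $G$ of treewidth $w\ge2$, there are weights $J$ and a constant $c_G>0$ with the following property. Every selective circuit within $L^1$ distance $\epsilon$ of the joint density of $\mathcal B_{G,J}$ has size at least $c_G\,\epsilon^{-(w+1)/3}$.*

The leaves of the circuit are arbitrary and each counts as one gate. The bound therefore applies to variable elimination in any ctdBN without hidden variables, whatever its graph, cut points and truncated densities. For the same network, Theorem 1 and Proposition 1 give a ctdBN with hidden variables of size $O_{G,\delta}(\epsilon^{-2-\delta})$.

### 4.2. Comparisons with arbitrary algorithms

Theorem 1 yields an approximation of $\int f$. The next result, which uses Bakhvalov's classical argument [24], shows that its dependence on $n$ and $\epsilon$ is optimal up to $\delta$.

**Proposition 3.** *Fix $r$ and $s$, and let $n\ge r$ and $\epsilon\le\epsilon_0(r,s)$. Consider a deterministic algorithm that accesses the factors by evaluation and approximates $\int f$ with relative error $\epsilon$ under $(R_s)$. It needs $\Omega(n(n/\epsilon)^{r/s})$ evaluations in the worst case, even when $\Lambda=1$ and the scopes are disjoint sets of $r$ continuous variables.*

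Thus a connected network has, up to $\delta$, the same exponents as a collection of independent families.

The last result assumes the exponential time hypothesis (ETH). It shows that the base must grow with $\Lambda$, and that maximization admits no analogue of Theorem 1.

**Proposition 4.** *Assume ETH. Consider inputs of length $M$ that describe factors satisfying $(R_1)$, with $r=2$, by piecewise polynomial formulas. For no computable function $F$ is there a deterministic algorithm that*

1. *approximates $\int f$ within a factor 2 in time $F(w)\Lambda^{o(w)}M^{O(1)}$, or*
2. *for $\Lambda=1$, approximates $\max f$ with relative error $\epsilon$ in time $F(w)\epsilon^{-o(w)}M^{O(1)}$.*

## 5. Conclusion

We have shown that Lipschitz hybrid networks with a bounded number of continuous variables per family can be compiled at the cost of a discrete network of the same treewidth, times a polynomial whose degree does not depend on the treewidth. On bounded domains, the number of states charged to a continuous variable depends on the strength of its interactions and not on the required accuracy. Under log-Lipschitz assumptions, one compiled model serves all evidence with a relative error guarantee. Hidden discrete variables make this possible within the ctdBN formalism, and selective models provably cannot match it.

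We have not optimized the constant $c$, which is large when $\delta$ is small, and we report no experiments. The results also exclude deterministic relations and discontinuous conditional densities. Extending them to such nodes, and choosing the thresholds from the actual weights of the rows, are natural next steps.

## Appendix: proofs

**Proof of Lemma 1.** Let $t$ and $u$ be the relative positions in the smaller and the larger bin. On the smaller bin, $u=u_0(1-t)+u_1t$ and $1-u=(1-u_0)(1-t)+(1-u_1)t$ for some $u_0,u_1\in[0,1]$. After substitution, the product is a homogeneous polynomial of degree $d+d'$ in $(t,1-t)$ with non-negative coefficients. These are obtained in $O((1+d+d')^2)$ operations by multiplying the linear factors. ■

**Proof of Lemma 2.** A factor without continuous variables is its own layer 0. For any other factor, fix the discrete arguments. A *cell* of level $\ell$ is a product of bins of level $\ell$. Its side is $h_\ell=2^{-\ell}/K$. We construct functions $F_\ell\to f_a$ and set $g_{a,0}=F_0$ and $g_{a,\ell}=F_\ell-F_{\ell-1}$, so that $\rho_{a,\ell}=f_a-F_\ell$.

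*Condition $(L)$.* Take $c_2=r$. Let $L$ be $L_a$ for a continuous child and $L_a/k$ for a discrete one. On a cell of level $\ell$ with center $z$, set
$$F_\ell=\max\{0,\ f_a(z)-rLh_\ell/2\}.$$
The center of the enclosing cell of level $\ell-1$ differs from $z$ by $h_\ell/2$ in each coordinate. Since $h_{\ell-1}=2h_\ell$, this gives $F_\ell\ge F_{\ell-1}$. Also $0\le f_a-F_\ell\le rLh_\ell$. Integrating over the child gives at most $rL_ah_\ell\le\theta_a2^{-\ell}$.

*Condition $(R_s)$.* Work in one cell of level 0, with $K\ge\Lambda$, and let $m$ be the value of $f_a$ at its center. On this cell, $f_a\le me^{rL_a/K}\le e^rm$. By the chain rule and $L_a\le\Lambda$, the derivatives of $f_a$ of order $s-1$ are Lipschitz with constant $O(mL_a\Lambda^{s-1})$. On each subcell of level $\ell$, the Taylor polynomial of degree $s-1$ therefore has error
$$O(mL_a\Lambda^{s-1}h_\ell^s)=O\big(m(L_a/K)2^{-s\ell}\big).$$

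On each such subcell, let $P_\ell$ interpolate $f_a$ on a grid of $s$ equally spaced interior points per coordinate, with degree $s-1$ in each coordinate. Interpolation reproduces the Taylor polynomial, and its operator norm is bounded in terms of $r$ and $s$. Hence there is $C=C(r,s)\ge1$ such that
$$|P_\ell-f_a|\le\eta_\ell,\qquad|f_a-m|\le\eta_0,\qquad\text{where }\eta_\ell=Cm(L_a/K)2^{-s\ell}.$$
By equivalence of norms in finite dimension, there is $b=b(r,s)\ge1$ such that the Bernstein coefficients of any such polynomial on a cell are bounded in absolute value by $b$ times its supremum norm on that cell.

Take $c_2=5bC$, so that $5b\eta_\ell\le\theta_a2^{-s\ell}m$, and set $F_\ell=P_\ell-3b\eta_\ell$. All the Bernstein coefficients of a constant are equal to that constant. For $\ell\ge1$, the coefficients of $F_\ell-F_{\ell-1}$ on a cell of level $\ell$ are thus at least
$$3b(\eta_{\ell-1}-\eta_\ell)-b(\eta_{\ell-1}+\eta_\ell)=2b(\eta_{\ell-1}-2\eta_\ell)\ge0.$$
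Since $|P_0-m|\le2\eta_0$, those of $F_0$ are at least $m-5b\eta_0\ge0$. Finally, $f_a\ge m-\eta_0\ge4m/5$, so
$$0\le f_a-F_\ell\le4b\eta_\ell\le\tfrac45\theta_a2^{-s\ell}m\le\theta_a2^{-s\ell}f_a.$$
Each coefficient depends on $O(1)$ values of $f_a$. ■

**Proof of Theorems 1 and 2.**

*Step 1: the output is a circuit.* Eliminating $v$ multiplies each weight by a leaf in $x_v$ and adds some of the results. Multiplying tables forms non-negative combinations of products of two weights. All the weights of a table have the same scope, namely the variables eliminated while building it. Distinct current tables have disjoint sets of eliminated variables, since each variable is eliminated once. The requirements of Definition 1 follow. As in ordinary variable elimination, every table has at most $w+1$ variables in its scope.

*Step 2: the function computed.* Expand
$$f=\sum_{\boldsymbol\ell}\prod_ag_{a,\ell_a},$$
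where $\boldsymbol\ell=(\ell_a)$ assigns a level to each factor. Consider a table built from a set $A$ of factors, with continuous scope $U$. For $v\in U$, put
$$\lambda_v(\boldsymbol\ell)=\max\{\ell_a:\ a\in A,\ a\ni v\}.$$
If the algorithm truncates this table, say that $\boldsymbol\ell$ *passes* the truncation when $\sum_{v\in U}\lambda_v(\boldsymbol\ell)\le T_{|U|}$.

We claim that the rows of the table whose vector of bin levels is $\lambda$ add up to $\sum\prod_{a\in A}g_{a,\ell_a}$. This sum is over the assignments on $A$ that satisfy $\lambda(\boldsymbol\ell)=\lambda$ and pass every truncation made in building the table.

The claim holds for the initial tables. By Lemma 1, multiplication takes the coordinatewise maximum of the level vectors, so it preserves the claim. Truncation deletes exactly the level vectors that fail. Elimination only merges level vectors that differ in the eliminated coordinate. The claim follows by induction. Therefore
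$$q=\sum_{\boldsymbol\ell\text{ passing all truncations}}\ \prod_ag_{a,\ell_a}\le f.$$

*Step 3: the error.* There are at most $2n$ truncations, one for each initial table and one for each product. Consider one of them, with continuous scope $U$ and $j=|U|$. Let $A_U$ be the set of all factors whose scope meets $U$. Then
$$\sum_{v\in U}\lambda_v(\boldsymbol\ell)\le r\sum_{a\in A_U}\ell_a,\qquad\sum_{a\in A_U}\theta_a\le j.$$
By the first inequality, the indicator that $\boldsymbol\ell$ fails this truncation is at most $2^{-\alpha T_j/r}\prod_{a\in A_U}2^{\alpha\ell_a}$. The failing assignments therefore contribute at most
$$2^{-\alpha T_j/r}\prod_{a\in A_U}H_a\prod_{a\notin A_U}f_a,\qquad\text{where }H_a=\sum_{\ell\ge0}2^{\alpha\ell}g_{a,\ell}.\tag{4}$$
Exchanging sums of non-negative terms gives
$$H_a=f_a+(2^\alpha-1)\sum_{\ell\ge0}2^{\alpha\ell}\rho_{a,\ell}.$$

Under $(R_s)$, (1) gives $H_a\le(1+c_0\theta_a)f_a$. By (2), expression (4) is then at most
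$$2^{-\alpha T_j/r}e^{c_0j}f=\frac{\epsilon}{2n}f.$$

Under $(L)$, (1) gives $\int H_a\,dx_{\rm child}\le1+c_0\theta_a$ for all values of the parents. Integrating (4) in reverse topological order gives at most $2^{-\alpha T_j/r}e^{c_0j}=\epsilon/(2n)$.

Summing over the truncations proves both error bounds.

*Step 4: the cost.* Consider a product whose result has scope $S$, with $j$ continuous variables. We count the triples made of two compatible input rows and a retained output row to which they contribute.

A discrete variable has at most $k$ choices. Consider a continuous variable whose output level is $\lambda$. It has $K2^\lambda$ output bins. There are at most $2\lambda+1$ choices of input levels with maximum $\lambda$, and these levels and the output bin determine the input bins. All degrees are at most $(s-1)\Delta=D-1$, so the Bernstein indices have at most $D^3$ choices.

Write $|\lambda|$ for the sum of a level vector. When $|\lambda|\le T_j$, we have $2^{|\lambda|}\le2^{(1+\gamma)T_j}2^{-\gamma|\lambda|}$. With $c_1=\sum_{i\ge0}(2i+1)2^{-\gamma i}$, the number of triples is therefore at most
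$$k^{|S|-j}(KD^3)^j\sum_{|\lambda|\le T_j}2^{|\lambda|}\prod_v(2\lambda_v+1)\ \le\ k^{|S|-j}(c_1KD^3)^j\,2^{(1+\gamma)T_j}.$$
Since $(1+\gamma)r/\alpha=\beta$, the right-hand side equals
$$k^{|S|-j}\big(c_1e^{c_0\beta}KD^3\big)^j(2n/\epsilon)^\beta\ \le\ \kappa^{w+1}(2n/\epsilon)^\beta,\tag{5}$$
where we take $c=2c_1c_2e^{c_0\beta}$.

The triples can be enumerated as they were counted. Each needs $O(w)$ operations to multiply its univariate coefficients and to find its rows in tries. The coefficients of Lemma 1 are tabulated beforehand in $O(KD^42^{(1+\gamma)T_j})$ operations per variable. As $w\ge1$, this is within a constant factor of the right-hand side of (5).

That bound also applies to the number of rows of an initial table. An elimination takes $O(w)$ operations per row and does not increase the number of rows. There are $O(n)$ steps in all, which proves (3). ■

**Proof of Corollary 1.** Let $t=\ln(4n/\epsilon)$ and $R=\sigma t$. The probability that some continuous variable lies outside $[-R,R]$ is at most $\epsilon/2$. Restrict the conditional densities to this interval and rescale it to $[0,1]$. Condition $(L)$ then holds with constants $4R^2L_a$ and $4R^2\Lambda$.

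Apply Theorem 2 with $\epsilon/2$ and $\delta/2$, undo the rescaling, and extend the leaves by zero. The total error is at most $\epsilon$, and the base is $\max\{k,O(\Lambda\sigma^2t^2)\}$. Write $t=4(w+1)u/\delta$. The base is at most $\max\{k,O(\Lambda\sigma^2w^2)\}\cdot\max\{1,u\}^2$, and
$$\max\{1,u\}^{2(w+1)}\le e^{2(w+1)u}=(4n/\epsilon)^{\delta/2}.$$
This gives the stated bound. ■

**Proof of Proposition 1.** Call the integral of the weight of a row its *mass*. Start from the single row of the last table and undo the steps of the algorithm at random.

- At a product, given the output row, choose a pair of input rows with probability proportional to their coefficient in the output row times their two masses.
- At the elimination of $v$, given the output row, choose an input row that extends it. The probability is proportional to its mass times the integral of its function of $x_v$. Draw $x_v$ from this function, normalized.

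By induction on the steps, the variables drawn below a row of positive mass have a density equal to its weight divided by its mass. The whole process therefore has density $q/\int q$. The chosen rows and pairs of rows are discrete variables that form a tree. Their non-zero transition probabilities were counted in Step 4 above.

For $s=1$, each $x_v$ is uniform on a random bin of level at most $T=\lfloor T_{w+1}\rfloor$. Insert between this bin and $x_v$ a uniformly chosen sub-bin of level $T$. The bins of level $T$ form a partition, so the network is now a ctdBN. The new table has at most $(T+1)K2^T=O(K2^{(1+\gamma)T})$ non-zero entries, which is $O(\kappa^{w+1}(n/\epsilon)^\beta)$. ■

**Proof of Proposition 2.** Integration commutes with sum gates and factorizes at product gates. Replacing each leaf by its value or its integral under the evidence, and evaluating the circuit, therefore gives the mass of the evidence. The output is a linear form in the leaves of any one variable. One backward pass computes the coefficients of all these forms [19], and hence all the marginals.

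Integrating $(1-\epsilon)f\le q\le f$ against the evidence and normalizing proves item 1.

For item 2, sample $x$ from the posterior under $q$ by the process of Proposition 1, with masses computed under the evidence. Accept $x$ with probability $(1-\epsilon)f(x)/q(x)$, which lies in $[1-\epsilon,1]$. The accepted sample has the true posterior law, and the expected number of trials is at most two.

For item 3, let $f(e)$ and $q(e)$ be the masses of the observation $e$. Since $q\le f$, the true posterior dominates $q(e)/f(e)$ times the approximate one. Their total variation distance is thus at most $1-q(e)/f(e)$. The expectation of this quantity is $\int(f-q)\le\epsilon$. ■

**Proof of Theorem 3.** Let $\mu=\lceil(w+1)/3\rceil$. Call $S\subset V$ *rich* if $G$ has a matching of $\mu$ edges between $S$ and $V\setminus S$. We use Vatshelle's inequality between treewidth and maximum matching width [23]: if $G$ has an edge and has treewidth $w$, then every rooted binary tree with leaf set $V$ has a node whose set of leaves is rich.

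For each rich $S$, fix such a matching. Set $J_{uv}=0$ for non-edges. The endpoints of the matching index a $\mu\times\mu$ submatrix of $J_{S,V\setminus S}$, whose determinant is a non-zero polynomial in the weights. Choose $J\in(0,1)^E$ so that none of these finitely many polynomials vanishes.

Set every $Y_{uv}$ to 1 in the given circuit and multiply its output by $e^{2|E|}$. This gives a selective circuit $q$ on $[0,1]^V$, with at most one more gate, such that
$$\|q-f\|_1\le\epsilon':=e^{2|E|}\epsilon,\qquad f(x)=\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v\Big)\ge1.$$
By decreasing $c_G$, we may assume that $\epsilon'\le1/2$.

*Step 1: disjoint rectangles.* A *parse tree* is obtained from the root by keeping one child of each sum gate reached and both children of each product gate reached. The function $q$ is the sum of the weighted products of leaves of its parse trees. At any point, at most one parse tree is non-zero. Otherwise, a sum gate at which two of them first differ would have two non-zero children.

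Each parse tree has exactly one leaf per variable. Removing its constant parts and contracting its nodes with one child gives a binary tree on $V$. Hence it contains a gate with a rich scope.

Number the gates with rich scopes from 1 to $N$, and let $S_i$ be their scopes. Put a parse tree in class $i$ if it contains gate $i$ and none of the gates $1,\dots,i-1$. A gate with non-empty scope occurs at most once in a parse tree. A member of class $i$ is thus specified by its part below gate $i$ and its part outside, and these can be chosen independently. Class $i$ therefore sums to a function $u_i(x_{S_i})v_i(x_{V\setminus S_i})$.

The sets $R_i$ on which these $N$ functions are positive are disjoint Cartesian products, and $q=0$ outside their union. Since $f\ge1$, their volumes $\nu_i$ satisfy
$$\sum_i\nu_i\ge1-\epsilon'\ge1/2.\tag{6}$$

*Step 2: the error on one rectangle.* Consider $R_i=P\times Q$, of volume $\nu>0$. Write $x=(y,z)$ accordingly, and let $A=J_{S_i,V\setminus S_i}$. For $\tau>0$, let $W:L^2(Q)\to L^2(P)$ be the operator with kernel $\exp(\mathrm i\tau y^TAz)$. Its squared Hilbert–Schmidt norm is $\nu$.

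Fix all the coordinates outside the chosen matching. Up to factors of modulus one that depend on only one side, the kernel is then a Fourier kernel in dimension $\mu$, with an invertible matrix $A'$. By Plancherel's theorem, the corresponding operator has norm at most $(2\pi/\tau)^{\mu/2}|\det A'|^{-1/2}$. The other coordinates range over unit cubes, so Minkowski's inequality gives the same bound for $W$. Hence
$$\|W\|^2\le C\tau^{-\mu},$$
where $C\ge1$ depends only on $G$ and $J$.

Let $y,y'$ be uniform on $P$ and $z,z'$ uniform on $Q$, all independent, and put $\Xi=(y-y')^TA(z-z')$. Then
$$\mathbb E\,e^{\mathrm i\tau\Xi}=\frac{\operatorname{tr}\big((WW^*)^2\big)}{\nu^2}\le\frac{\|W\|^2}{\nu}.$$
Take $\tau=(2C/\nu)^{1/\mu}\ge1$, so that $\mathbb E(1-\cos\tau\Xi)\ge1/2$. Since $1-\cos\tau\Xi\le2\tau\min\{1,|\Xi|\}$, we obtain
$$\mathbb E\min\{1,|\Xi|\}\ge\frac1{4\tau}.$$

Let $\phi=\log(q/f)$ on $R_i$. There, $q$ is a function of $y$ times a function of $z$, so
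$$\phi(y,z)-\phi(y',z)-\phi(y,z')+\phi(y',z')=-\Xi.$$
Each of the four points is uniform on $R_i$. Consequently, $\mathbb E\min\{1,|\phi|\}\ge1/(16\tau)$. Moreover, $|q-f|\ge|e^\phi-1|\ge\frac12\min\{1,|\phi|\}$. Therefore
$$\int_{R_i}|q-f|\ge\frac{\nu}{32\tau}=\frac{\nu^{1+1/\mu}}{32(2C)^{1/\mu}}.$$

*Step 3: summation.* By disjointness, convexity and (6),
$$\epsilon'\ge\frac{\sum_i\nu_i^{1+1/\mu}}{32(2C)^{1/\mu}}\ge\frac{1}{64\,(4CN)^{1/\mu}}.$$
Thus $N\ge(64\epsilon')^{-\mu}/(4C)$, which proves the theorem. ■

**Proof of Proposition 3.** Take $m=\lfloor n/r\rfloor$ factors on disjoint scopes, all equal to 1, with $L_a=1$. Suppose that the algorithm makes $Q$ evaluations on this input. At least $m/2$ factors are evaluated at most $2Q/m$ times each.

Let $b=\lfloor(4Q/m)^{1/r}\rfloor+1$ and divide the domain of each such factor into $b^r$ equal cubes. At least half of these cubes have no evaluation point in their interior. Fix a smooth non-zero function $\psi\ge0$, supported in $(0,1)^r$, whose derivatives up to order $s$ are bounded by 1. On each unvisited cube, with lowest corner $z$, change $\log f_a$ to $b^{-s}\psi(b(x-z))$.

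The new input satisfies $(R_s)$ with $L_a=\Lambda=1$, and its integral is at least $1+\frac m4b^{-s}\int\psi$. The algorithm returns the same answer on both inputs, so this integral is at most $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. Hence $b^s\ge m\int\psi/(16\epsilon)$. For $\epsilon$ small enough this forces $b\ge2$, and then
$$Q\ge\frac m4(b-1)^r\ge\frac m4(b/2)^r=\Omega\big(n(n/\epsilon)^{r/s}\big).\qquad■$$

**Proof of Proposition 4.** Under ETH, no algorithm decides whether a graph on $N$ vertices has a clique of size $t$ in time $F(t)N^{o(t)}$, for any computable $F$ [25].

Let $H$ be a graph on $\{0,\dots,N-1\}$. Let $\psi$ be the continuous piecewise linear function that is 0 outside $(0,1)$, is 1 on $[1/4,3/4]$, and is linear on the two remaining intervals. Put
$$\chi(x,y)=\sum_{(i,j):\ ij\in E(H)}\psi(Nx-i)\,\psi(Ny-j).$$
This function takes values in $[0,1]$ and is $4N$-Lipschitz in each coordinate. Use $t$ continuous variables and one factor for each pair, so that $w=t-1$. If $H$ has a $t$-clique, all the $\chi(x_u,x_v)$ equal 1 on a box of volume $(2N)^{-t}$. Otherwise, at every point at least one of them is 0.

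For item 1, use the factors $(1+\chi)^h$ with $h=\lceil t\log_2(2N)\rceil+3$. With $p=\binom t2$, the integral is at least $2^{hp}(2N)^{-t}\ge8\cdot2^{h(p-1)}$ in the first case, and at most $2^{h(p-1)}$ in the second. An approximation within a factor 2 separates the cases. We may take $\Lambda=4Nht=O(t^2N\log N)$.

For item 2, use the factors $1+h\chi$ with $h=1/(4Nt)$, so that $\Lambda=1$. The maximum is $(1+h)^p$ in the first case and at most $(1+h)^{p-1}$ in the second. Relative error $\epsilon=h/3$ separates the cases.

Both inputs have length polynomial in $N$ and $t$. Either algorithm would therefore decide the clique problem in time $F'(t)N^{o(t)}$ for a computable $F'$. ■
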